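\documentclass[11pt, letterpaper]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\textsc{Attention Elasticities\\ and the Curvature of Information Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two-regime theorem of \citet{csaba2021} on attention elasticities under $\alpha$-mutual information costs, $\alpha\neq1$. The theorem concerns interior optimal strategies in the symmetric tracking problem with a uniform prior. We reduce that problem to the choice of one number, the probability of a correct action, and read the result off the first two derivatives of its cost. The calculation yields a formula for the elasticity and identifies the boundary between the regimes: the elasticity is one exactly when expected utility equals the unit cost of information. It also justifies a sign that, for $\alpha>1$, does not follow from the first-order conditions used in the original proof.
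\end{abstract}

\setlength{\parindent}{0pt}
\setlength{\parskip}{8pt}

\section{Introduction}

Decision makers pay more attention when more is at stake. In the theory of rational inattention \citep{sims2003} the strength of this response is governed by the cost of information. Under Shannon costs the response is rigid: log posterior odds move one for one with payoff differences, measured in units of the price of information.

\citet{csaba2021} calls this rate of response the \emph{attention elasticity} and studies it when costs are given by $\alpha$-mutual information \citep{sibson1969, verdu2015}. His main result on elasticities, Proposition 2 of that paper, treats a decision maker (DM) who is rewarded for guessing which of $n$ equally likely states has occurred. At an interior optimum, the elasticity lies above or below one according to the size of a dual variable. The proof applies the implicit function theorem to the $n$ feasibility constraints and inverts their Jacobian by the Sherman--Morrison formula. It then bounds the dual variables in a separate lemma and treats $\alpha<1$ and $\alpha>1$ in turn. We know of no other proof.

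In this paper we obtain the result by differentiating a function of one variable twice. The simplification comes from the observation that the dual variables satisfy two \emph{linear} equations, whose coefficients involve only the stakes and the probability of a correct action. The solution of these equations exhibits the required bounds directly. When it is substituted into the second derivative of the cost, the expression factors, and one factor is the quantity that separates the regimes. The calculation is the same on both sides of $\alpha=1$. We also prove that interior optima are symmetric and that the relevant derivative exists, possibly with value $+\infty$. Both points are taken as given in the original argument.

Our reduction to one variable uses known ideas. It rests on Fano's inequality for $\alpha$-mutual information, which we reprove with its equality case; see \citet{polyanskiy2010}, \citet{sason2018} and \citet{rioul2021}. The resulting cost function is, up to scale, the utility cost curve of \citet{caplin2020}. \citet[Section 6]{csaba2021} computes this curve and its slope for two states, but does not use it for elasticities.

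The closest later work concerns related costs. \citet{bloedel2025} link responses to incentives in guessing tasks to the curvature of the conjugate of an $f$-information cost. \citet[Section 6]{ui2026} studies guessing tasks under $\alpha$-divergence costs and, for two states, expresses an elasticity of the required reward through the first two derivatives of a one-variable cost. We use the same standard comparative statics. Ui's cost is, after a change of parameter, a nonlinear increasing transformation of the cost considered here, and so responds differently to incentives. What we add is the solution for the dual variables and the factorization it produces.

Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the theorem and interprets it. Section \ref{sec:inv} records the invariance of $\alpha$-mutual information, which follows from the same elementary lemma. Section \ref{sec:conc} concludes, and the appendix contains the proof of the theorem.

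\section{Information Costs and Attention Elasticities}
\label{sec:model}

States $\omega\in\Omega$ and actions $a\in\mathcal A$ range over finite sets, and the prior $\mu$ has full support. An attention strategy, or experiment, $P$ assigns a distribution $P(\cdot\mid\omega)$ on $\mathcal A$ to each state. We write $\mu P$ for the joint distribution of state and action. Unless stated otherwise, $\alpha\in(0,1)\cup(1,\infty)$.

\subsection{\texorpdfstring{$\alpha$}{alpha}-Mutual Information}

\begin{definition}[$\alpha$-mutual information]
With $D_\alpha(R\Vert Q):=\frac1{\alpha-1}\log\sum_xR(x)^\alpha Q(x)^{1-\alpha}$ denoting the R\'enyi divergence,
\[
I_\alpha(P,\mu):=\min_{q\in\Delta(\mathcal A)}D_\alpha(\mu P\Vert\mu\otimes q).
\]
\end{definition}

We use the standard closed form \citep{sibson1969, verdu2015}. The minimum is attained at the \emph{barycenter} $q^*(a)\propto\left(\sum_\omega\mu(\omega)P(a\mid\omega)^\alpha\right)^{1/\alpha}$, and
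\begin{equation}
I_\alpha(P,\mu)=\frac{\alpha}{\alpha-1}\log\sum_a\left(\sum_\omega\mu(\omega)P(a\mid\omega)^\alpha\right)^{1/\alpha}\ \geq 0.
\label{eq:sibson}
\end{equation}
In particular, $\mu P$ vanishes wherever $\mu\otimes q^*$ does. The only other tool is the data processing inequality \citep[see][]{vanerven2014}, in the following form.

\begin{lemma}
\label{lem:group}
Let $R,Q$ be distributions on a finite set, with $R=0$ wherever $Q=0$. Let $\bar R,\bar Q$ be the distributions they induce on the cells of a partition. Then $D_\alpha(R\Vert Q)\geq D_\alpha(\bar R\Vert\bar Q)$, and equality requires $R$ to be a multiple of $Q$ on each cell.
\end{lemma}

Proof. The function $f(t)=t^\alpha/(\alpha-1)$ is strictly convex on $[0,\infty)$, and $D_\alpha(R\Vert Q)$ is a strictly increasing function of $\sum_{x:Q(x)>0}Q(x)f(R(x)/Q(x))$. Apply Jensen's inequality within each cell. \qed

\subsection{The Symmetric Tracking Problem}

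There are $n\geq2$ equally likely states and one action $a_\omega$ for each state. The payoff $u(a,\omega)$ is $h>0$ if $a=a_\omega$ and zero otherwise. Information has unit cost $\kappa>0$, and we put $\theta:=h/\kappa$. The DM solves
\begin{equation}
\max_P\ \theta p-I_\alpha(P,\mu),\qquad\text{where }\ p:=\frac1n\sum_\omega P(a_\omega\mid\omega).
\label{eq:problem}
\end{equation}
We call $p$ the \emph{accuracy} of $P$. Expected utility is $U=ph$.

Let $\lambda^*_\omega$ be the multiplier on the constraint $\sum_aP(a\mid\omega)=1$ at an optimum $P^*$. Where $P^*(a\mid\omega)>0$, the first-order condition reads
\begin{equation}
x^*(a,\omega):=\frac{u(a,\omega)}{\kappa}-\frac{\lambda^*_\omega}{\mu(\omega)}
=\frac1{\mu(\omega)}\frac{\partial I_\alpha(P^*,\mu)}{\partial P(a\mid\omega)},
\label{eq:dual}
\end{equation}
with $I_\alpha$ given by the expression in \eqref{eq:sibson}. As in \citet{csaba2021}, we write $h^*:=x^*(a_\omega,\omega)$ and $l^*:=x^*(b,\omega)$ for $b\neq a_\omega$.

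\begin{definition}[Attention elasticity]
Let $\gamma^a$ be the posterior after action $a$ under $P^*$. For actions $a_\omega\neq b$ that both have positive probability in state $\omega$,
\[
\epsilon:=\frac{\mathrm d}{\mathrm d\theta}\log\frac{\gamma^{a_\omega}(\omega)}{\gamma^b(\omega)}.
\]
\end{definition}

We allow the value $+\infty$, with $1/\infty=0$. If several strategies are optimal at $\theta$, the optimum may jump. The derivative is then taken, as in the original proof, along the continuous branch of symmetric solutions to the first-order conditions that passes through $P^*$. Appendix \ref{app:exist} shows that $\epsilon$ is always defined in this sense, and that it is the derivative of the optimal log odds whenever the optimum is unique. Uniqueness holds for every $\theta$ if $\alpha<1$, and for all but countably many $\theta$ if $\alpha>1$.

\section{The Two Elasticity Regimes}
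\label{sec:main}

The next proposition is Proposition 2 of \citet{csaba2021}, together with the formulas from which we derive it.\footnote{The quantities $h^*$ and $l^*$ are defined for $\alpha\neq1$. In the Shannon model the elasticity is identically one.}

\begin{proposition}
\label{prop:main}
Let $\alpha\in(0,1)\cup(1,\infty)$, and let $P^*$ solve the symmetric tracking problem \eqref{eq:problem}. Suppose that in some state $\omega$ both $a_\omega$ and an action $b\neq a_\omega$ have positive probability. Then
\begin{equation}
\epsilon>1\quad\text{if }(\alpha-1)l^*<1,\qquad\qquad\epsilon<1\quad\text{if }(\alpha-1)l^*>1.
\label{eq:regimes}
\end{equation}
Moreover,
\begin{equation}
\begin{aligned}
0<(\alpha-1)h^*<\alpha<(\alpha-1)l^*&\qquad\text{if }\alpha<1,\\
0<(\alpha-1)l^*<\alpha<(\alpha-1)h^*&\qquad\text{if }\alpha>1.
\end{aligned}
\label{eq:bounds}
\end{equation}
More precisely, if $p$ is the accuracy of $P^*$, then $(\alpha-1)l^*=\alpha-(\alpha-1)p\theta$, the elasticity lies in $(0,\infty]$, and
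\begin{equation}
\frac1\epsilon=1+\bigl(1+(1-p)\theta\bigr)\bigl((\alpha-1)l^*-1\bigr).
\label{eq:formula}
\end{equation}
\end{proposition}

Proof. Appendix \ref{app:main}.

\subsection{The Threshold in Terms of Expected Utility}

Since $(\alpha-1)l^*-1=(\alpha-1)(1-U/\kappa)$, the dual variable can be removed from the statement. Under the assumptions of the proposition,
\[
\epsilon-1\quad\text{has the sign of}\quad(\alpha-1)(U-\kappa).
\]
For $\alpha<1$, attention is elastic when expected utility is below the price of one nat of information, and inelastic when it is above. For $\alpha>1$ the order is reversed. Optimal accuracy is nondecreasing in $\theta$ (appendix \ref{app:exist}), so $U/\kappa=p\theta$ is strictly increasing. The regime therefore changes at most once as the stakes rise.

\subsection{The Role of the Second-Order Condition}

Passing from \eqref{eq:formula} to \eqref{eq:regimes} requires $1/\epsilon\geq0$. The original proof infers the corresponding sign from the first-order conditions. For $\alpha>1$ they are not enough. Take $n=2$, $\alpha=3$ and $\theta=12/7$. The symmetric strategy with accuracy $5/6$ satisfies the first-order conditions with $(\alpha-1)h^*=25/7$ and $(\alpha-1)l^*=1/7$, yet the right-hand side of \eqref{eq:formula} equals $-5/49$. This strategy is a local minimum of net utility among symmetric strategies. The proposition concerns optima and is unaffected, and we obtain the sign from the second-order condition.

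\section{Invariant Cost Functions}
\label{sec:inv}

\citet[Proposition 3]{csaba2021} also shows that $\alpha$-mutual information is invariant in the sense of \citet{caplin2022}. We include the standard data processing argument for completeness. It relies on Jensen's inequality, as his proof does.

Let $\mu$ be any full-support prior and $\{\Omega_z\}_{z\in Z}$ a partition of the states. Let $\bar\mu$ give each cell the same mass $\mu_Z(z)$ as $\mu$ does. For an experiment $P$, define
\[
P_Z(a\mid z):=\frac1{\mu_Z(z)}\sum_{\omega\in\Omega_z}\mu(\omega)P(a\mid\omega),\qquad
P'(a\mid\omega):=P_Z(a\mid z)\quad\text{for }\omega\in\Omega_z.
\]

\begin{proposition}
For every $\alpha>0$, with $I_1$ denoting Shannon mutual information,
\[
I_\alpha(P,\mu)\geq I_\alpha(P',\mu)=I_\alpha(P',\bar\mu).
\]
\end{proposition}

Proof. Let $q^*$ be the barycenter of $P$. Lemma \ref{lem:group} with cells $\Omega_z\times\{a\}$ gives
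\[
I_\alpha(P,\mu)\geq D_\alpha(\mu_ZP_Z\Vert\mu_Z\otimes q^*)\geq I_\alpha(P_Z,\mu_Z).
\]
As $P'$ is constant on cells, both $I_\alpha(P',\mu)$ and $I_\alpha(P',\bar\mu)$ equal $I_\alpha(P_Z,\mu_Z)$. For $\alpha=1$, use the Kullback--Leibler divergence, $f(t)=t\log t$ in the lemma, and the marginal action distribution as $q^*$. \qed

\section{Conclusion}
\label{sec:conc}

At an interior optimum of the symmetric tracking problem, the reciprocal of the attention elasticity is the curvature of the cost of accuracy, multiplied by $p(1-p)$. Under $\alpha$-mutual information this quantity differs from its Shannon value of one by a product with an evident sign. The two regimes follow, and the boundary between them is $U=\kappa$.

\appendix

\section{Proof of Proposition \ref{prop:main}}
\label{app:main}

\subsection{Reduction to One Variable}

Let $P_p$ be the symmetric strategy that takes the correct action with probability $p$ and each other action with probability $(1-p)/(n-1)$. By \eqref{eq:sibson} its cost is
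\[
c(p):=\log n+\frac{\log S(p)}{\alpha-1},\qquad S(p):=p^\alpha+(n-1)^{1-\alpha}(1-p)^\alpha.
\]

Let $P$ be any strategy, with accuracy $p$ and barycenter $q^*$. Partition the pairs $(\omega,a)$ into correct and incorrect ones. The correct pairs have mass $p$ under $\mu P$ and mass $1/n$ under $\mu\otimes q^*$, so lemma \ref{lem:group} gives
\[
I_\alpha(P,\mu)\geq D_\alpha\Bigl((p,1-p)\,\Big\Vert\,\bigl(\tfrac1n,\tfrac{n-1}n\bigr)\Bigr)=c(p).
\]
Hence $P^*$ attains equality, and its accuracy $p$ maximizes $\theta p-c(p)$ on $[0,1]$. Since $c\geq0=c(1/n)$, we have $c'(1/n)=0<\theta$, and therefore $p>1/n$.

By the equality case of the lemma, $P^*(a\mid\omega)$ is $r_1q^*(a)$ on correct pairs and $r_0q^*(a)$ on incorrect ones, where $r_1=np>r_0=n(1-p)/(n-1)$. Summing over $a$ gives $1=r_0+(r_1-r_0)q^*(a_\omega)$ for every $\omega$. So $q^*$ is uniform and $P^*=P_p$. The hypothesis on $b$ gives $p<1$.

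\subsection{The Dual Variables}

Put $H:=(\alpha-1)h^*$ and $L:=(\alpha-1)l^*$. At $P_p$ each inner sum in \eqref{eq:sibson} equals $S/n$. Thus \eqref{eq:dual} becomes $(\alpha-1)x^*(a,\omega)=\alpha P_p(a\mid\omega)^{\alpha-1}/S$, that is,
\begin{equation}
H=\frac{\alpha}{S}\,p^{\alpha-1}>0,\qquad L=\frac{\alpha}{S}\left(\frac{1-p}{n-1}\right)^{\alpha-1}>0.
\label{eq:HL}
\end{equation}
The definition of $S$ gives $pH+(1-p)L=\alpha$, and the definition of $x^*$ gives $H-L=(\alpha-1)\theta$. Solving these two linear equations,
\begin{equation}
H=\alpha+(\alpha-1)(1-p)\theta,\qquad L=\alpha-(\alpha-1)p\theta.
\label{eq:linear}
\end{equation}
Together with \eqref{eq:HL}, this proves \eqref{eq:bounds}.

\subsection{The Elasticity}

All actions have unconditional probability $1/n$, so the posterior odds are $(n-1)p/(1-p)$. Differentiating the first-order condition $c'(p)=\theta$, as justified in appendix \ref{app:exist}, gives
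\[
\frac1\epsilon=p(1-p)\,c''(p).
\]
This is nonnegative because $p$ is an interior maximizer. By \eqref{eq:HL}, $S''/S=(\alpha-1)\bigl(H/p+L/(1-p)\bigr)$, and hence
\begin{equation}
c''(p)=\frac{S''}{(\alpha-1)S}-(\alpha-1)c'(p)^2=\frac Hp+\frac L{1-p}-(\alpha-1)\theta^2.
\label{eq:second}
\end{equation}
Multiplying by $p(1-p)$ and substituting \eqref{eq:linear},
\begin{align*}
\frac1\epsilon&=\alpha+(\alpha-1)\bigl((1-2p)\theta-p(1-p)\theta^2\bigr)\\
&=1+\bigl(1+(1-p)\theta\bigr)(\alpha-1)(1-p\theta)\\
&=1+\bigl(1+(1-p)\theta\bigr)(L-1).
\end{align*}
This is \eqref{eq:formula}. So $0\leq1/\epsilon<1$ when $L<1$, and $1/\epsilon>1$ when $L>1$, which proves \eqref{eq:regimes}. \qed

\section{Existence of the Elasticity}
\label{app:exist}

Let $p\in(0,1)$ maximize $\theta p-c(p)$. The function $c$ is analytic and not affine on $(0,1)$, so near $p$ its second derivative has a constant nonzero sign on each side of $p$. Maximality forces both signs to be positive. Hence $c'$ is strictly increasing near $p$. Its local inverse is the branch of symmetric solutions to the first-order conditions through $p$, and has derivative $1/c''(p)\in(0,\infty]$ at $\theta$.

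If $p$ is the only maximizer at $\theta$, then by compactness the maximizers at $\tilde\theta$ tend to $p$ as $\tilde\theta\to\theta$. They are therefore interior and lie on this branch.

For $\alpha<1$ the maximizer is always unique, because the middle expression in \eqref{eq:second} is positive throughout $(0,1)$. In general, if $p$ and $\tilde p$ are maximizers at $\theta$ and $\tilde\theta$, adding the two optimality inequalities gives $(\tilde\theta-\theta)(\tilde p-p)\geq0$. Optimal accuracy is thus nondecreasing. Distinct values of $\theta$ with several maximizers then determine disjoint open intervals of accuracies, so there are at most countably many such values. \qed

\end{document}
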